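# The Cost of Taming Errors in Cumulative Knowledge Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a cumulative knowledge process, each new unit cites $m$ earlier units, is wrong with probability $\epsilon$, and checks its sources with probability $p<1$. Brandenberger, Marcussen, Mossel and Sudan showed that, for $p$ close to one, breadth-first checks eliminate all errors if the attachment function has increments in $[0,b]$. These checks make $m^{O(b)}$ queries. We ask how far this cost can be lowered in the process without an adversary.

Our lower bound covers all adaptive, randomized, memoryless rules that see only labels and references. Fix $p<1$, $\gamma\in(0,1)$ and $b>1/\gamma$. For some attachment function in the class, any such rule that eliminates errors, and eventually makes each new unit valid with probability above $\gamma$, has expected cost $\Omega(m^{\lceil\gamma b\rceil+1})$ as $m\to\infty$. A sharper analysis of breadth-first checking nearly matches this. For $b\ge4$, $\gamma$ near $1-\epsilon$ and fixed $p$ near one, the optimal exponent lies between $\lceil(1-\epsilon)b\rceil+1$ and $\lceil(1-\epsilon)b+4/\sqrt b\rceil+1$.

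By contrast, for $p$ near one, a rule that may also look up dates, citation counts and citing units succeeds at cost $O(m^2(b+1)^4)$.

## 1 Introduction

Once errors in a system are known to be correctable, the next question is the overhead. For growing bodies of interdependent knowledge, correctability was established by Ben-Eliezer, Mikulincer, Mossel and Sudan [1] for trees, and by Brandenberger, Marcussen, Mossel and Sudan [2] for units with several sources. In both works, the effort asked of an author does not depend on the size of the corpus.

That effort can still be very large. An author with $m$ references who reads back $k$ generations reads about $m^k$ papers, and the depth used in [2] grows with the advantage enjoyed by well-cited work. One might hope to do better by sampling, by searching adaptively, or by making rare but very deep checks. We show that, for large $m$ and the worst attachment function, these ideas cannot substantially beat breadth-first search at the right depth. Access to a citation index can.

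### 1.1 Cumulative knowledge processes and their cost

A *cumulative knowledge process* (CKP) grows a directed acyclic graph. Each new node chooses $m$ parents, and a node of degree $d$ is chosen with probability proportional to $\mathbf a(d)$. As in [2], the function $\mathbf a$ is *$(0,b)$-regular* if $\mathbf a(0)\ge1$ and $0\le\mathbf a(d+1)-\mathbf a(d)\le b$ for all $d$. A node is True if neither it nor any ancestor was born with an error. A check retracts the nodes that it shows to depend on an error.

We compare two kinds of checking rules, defined in Section 2.

- A *backward rule* follows references and reads labels. All five mechanisms of [2] are backward rules.
- A *two-way rule* may also look up the birth time, degree and children of a node. It still retracts only the new node and its ancestors.

The *cost* of a rule is its expected number of queries in one step, in the worst state.

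The aim is to remove errors while continuing to produce valid knowledge. Let $y_t$ be the conditional probability, given the state at time $t$, that the next node is True. The *yield* is $\liminf_t y_t$, which is at most $1-\epsilon$. A rule **$\gamma$-tames** a CKP if, almost surely, every error is eliminated and the yield exceeds $\gamma$.

### 1.2 Main results

Throughout, there is no adversary, every new node has exactly $m$ parents, $\epsilon\in(0,1)$, and $p<1$.

**Theorem 1 (Error survival under cheap checks).** *Let $\gamma\in(0,1)$, and let $L$ be an integer with $1\le L<\gamma b$. There are a constant $K$ and a bounded $(0,b)$-regular attachment function, both depending only on $p,\gamma,b,L$, with the following property. If $m\ge\max\{16\ln(1/\gamma),\log_2K\}$, then under every backward rule of cost at most $m^{L+2}/K$, almost surely some error survives or the yield is at most $\gamma$.*

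The rule may be designed for this attachment function, and its depth need not be bounded. In particular, the single-path mechanism STRINGY of [2], at any fixed depth, fails to $\gamma$-tame this process once $m$ is large.

The COMPLETE mechanism of [2], run at a suitable depth, nearly attains the bound.

**Theorem 2 (Error elimination by breadth-first checks).** *Let $b\ge4$, $\gamma<1-\epsilon$ and $k=\lceil(1-\epsilon)b+4/\sqrt b\rceil$. There is $p_0=p_0(b,\epsilon,\gamma)<1$ such that, for $p\ge p_0$ and $m\ge2$, COMPLETE with depth $k$ $\gamma$-tames every CKP with a $(0,b)$-regular attachment function. Its cost is at most $2m^{k+1}$.*

Taking $L=\lceil(1-\epsilon)b\rceil-1$ in Theorem 1 gives the following.

**Corollary 3 (The optimal exponent).** *Let $b\ge4$ and $\beta=(1-\epsilon)b>1$. Fix $\gamma<1-\epsilon$ with $\lceil\gamma b\rceil=\lceil\beta\rceil$, and fix $p\in[p_0,1)$. Let $B(m)$ be the infimum of the costs at which every $(0,b)$-regular CKP can be $\gamma$-tamed by some backward rule. As $m\to\infty$,*
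$$\Omega\big(m^{\lceil\beta\rceil+1}\big)\le B(m)\le 2m^{\lceil\beta+4/\sqrt b\rceil+1}.$$

For $b\ge16$ the two exponents differ by at most one. They are equal whenever $\lceil\beta\rceil-\beta\ge4/\sqrt b$. For example, $b=100$ and $\epsilon=0.005$ give $B(m)=\Theta(m^{101})$.

With a citation index, the exponent no longer depends on $b$.

**Theorem 4 (Error elimination by two-way checks).** *For $\gamma<1-\epsilon$ there is $c_0=c_0(\epsilon,\gamma)>0$ such that the following holds for all $b\ge0$, $m\ge2$ and $p\ge1-c_0(b+1)^{-3}$. Every CKP with a $(0,b)$-regular attachment function is $\gamma$-tamed by a two-way rule of cost $O(m^2(b+1)^4)$.*

The constant in Theorem 1 is explicit, so we can also let $b$ and $m$ grow together.

**Corollary 5 (An exponential lower bound).** *For $\gamma\in(0,1)$ there is $C=C(\gamma)$ with the following property. If $\gamma b\ge2$ and $m\ge(b/(1-p))^C$, then some $(0,b)$-regular CKP cannot be $\gamma$-tamed by a backward rule of cost at most $m^{\gamma b/4}$.*

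Take $1-p=c_0(b+1)^{-3}$ and let $m$ be a suitable polynomial in $b$. The same process then has two-way cost $b^{O(1)}$ and backward cost at least $b^{\Omega(b)}$.

### 1.3 Related work

**Knowledge processes.** The closest result is [2, Theorem 7]. When $\mathbf a(0)=\mathbf a(1)=1$, its sufficient condition requires depth at least $2b+4$. For COMPLETE, that means a cost of order at least $m^{2b+5}$ in our accounting. Theorem 2 roughly halves this exponent for small $\epsilon$.

Earlier survival results concern particular mechanisms. They cover small $p$ [1, 2], depth two on preferential attachment trees [1, Theorem 2.3], and irregular attachment functions, such as those of cubic growth [2, Lemma 17]. We know of no earlier lower bound on cost that covers arbitrary search strategies.

Our elimination proofs use the exponential potential introduced in [1] and extended in [2]. We discount its leaves to obtain the sharper depth, and add a moment argument to control the yield almost surely.

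**Queries to directed graphs.** Backward and two-way rules parallel the unidirectional and bidirectional models of Bender and Ron [3]. Separations between those models are known in property testing [3, 4, 5]. Hiding a target among indistinguishable branches is a standard idea in query lower bounds. Here the hard instance cannot be planted: the process must build it repeatedly while the checker alters the graph.

### 1.4 Open problems

**Few parents.** Our lower bounds need $m$ large in terms of $b$. What is the optimal cost for $m=2$ as $b\to\infty$?

**Preferential attachment.** Theorem 1 uses a specially chosen function and needs $b>1$. It does not determine the cost for $\mathbf a(d)=d+1$.

**Intermediate information.** Do citation counts alone, without lists of citing nodes, allow a cost polynomial in $m$ and $b$?

### 1.5 Proof sketches

**Error survival.** Consider a false node followed by a chain of $L$ nodes and then a hub, where all other parents of these nodes are True. Each chain node has weight one, so the chain is disturbed at rate $L$. The hub's degree grows exponentially at rate at least $\gamma b>L$. The rare chains that stay undisturbed therefore produce enough new false nodes to make up for all the others.

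From a child of the hub, the false node is one of about $m^{L+2}$ ancestors that look alike. A cheaper rule is unlikely to find it in time. We combine these effects in a score with positive drift.

**Error elimination.** A deep false node has a path of false ancestors. Checks started at the top $k$ nodes of this path shorten it at rate about $k$, while its weight grows at rate at most about $(1-\epsilon)b$. This gives Theorem 2.

For Theorem 4, we assign each node to its $O(b+1)$ oldest unretracted descendants. A check inspects only the nodes assigned to the parents of the new node, and double counting bounds the cost.

## 2 The family of processes and checking rules

**States.** A state is a finite directed acyclic graph whose nodes are ordered by birth, with parents older than children. Each node has either no parents or $m$ ordered *slots*, each pointing to a parent. Repetitions are allowed.

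Labels are CT (conditionally true), CF (conditionally false) and PF (proclaimed false). Nodes labelled CT or CF are called PT. A node is False if it or an ancestor was born CF, and True otherwise. A *root* is a CT node with a PF parent. Roots and CF nodes are *minimal false*.

The degree $\deg v$ is the number of slots of PT nodes that point to $v$. A PT node has weight $\mathbf a(\deg v)$, and $Z_t$ is the total weight at time $t$. Dividing $\mathbf a$ by $\mathbf a(0)$ preserves the process and its regularity, so we assume $\mathbf a(0)=1$. Then $Z_t\le(1+bm)(t+1)$.

**Evolution.** The process starts from one CT node. Each step has three parts.

1. A new node fills its slots independently with PT nodes, chosen in proportion to weight. It *hits* these nodes.
2. It is labelled CF with probability $\epsilon$, and CT otherwise.
3. Independently, a set $J$ of its slots is *opened*. If $J\neq\emptyset$, the checking rule runs.

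We allow both conventions of [2]. Either all slots are opened together with probability $p$, or each is opened independently with probability $p$.

An error is *eliminated* if its node and all that node's descendants are eventually PF. Otherwise it *survives*.

**Rules.** A backward rule is an adaptive algorithm with fresh random coins and no memory of earlier checks. It knows the parameters, $J$, and the label of the new node.

A query names a node already seen and one of its slots, which must be open if the node is the new one. The answer is the parent in that slot, if there is one, together with its label. Nodes are named in order of discovery, so repeats can be recognized.

At the end, the rule may mark as PF any node from which a path of queried slots, possibly empty, leads to a CF or PF node. In particular, True nodes are never marked.

A two-way rule may also query the birth time, the degree, or the $j$th oldest PT child of a node it has seen. These queries refer to the state before the new node arrived. It may mark only the new node and its ancestors.

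The cost of a rule is the supremum, over all states, of the expected number of queries in the next step.

For each open slot, COMPLETE with depth $k$ examines the new node and all ancestors within distance $k-1$ of the parent in that slot. It marks every minimal false node found, along with the explored paths from the new node to it. Testing for a root takes $m$ queries, so the cost is at most $m+\dots+m^{k+1}\le2m^{k+1}$ for $m\ge2$.

**Notation and tools.** The *intensity* of an event or random variable at time $t$ is its conditional probability or expectation for the next step, multiplied by $Z_t/m$. Let $\mathbf E_v$ denote expectation for a step in which a uniformly random slot points to $v$ and the others are filled as usual. A union bound over slots shows that, for $Y\ge0$,
$$\text{intensity of }Y\mathbf 1\{v\text{ is hit}\}\ \le\ \mathbf a(\deg v)\,\mathbf E_v Y. \tag{1}$$

We use two standard facts from [6, Chapter 2].

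- *Martingale strong law.* If martingale differences $D_t$ satisfy $\sum_t t^{-q}\mathbf E|D_t|^q<\infty$ for some $q\in[1,2]$, then $\sum_{j\le t}D_j=o(t)$ almost surely.
- *Conditional Borel–Cantelli.* For adapted events, almost surely the number that occur is finite if their conditional probabilities are summable. Otherwise it is asymptotic to the partial sums of those probabilities.

## 3 Proof of error elimination

### 3.1 A potential on components

The *origin* of a False node is the oldest node born CF among itself and its ancestors. If a False node is not its own origin, then some parent has the same origin. Call the first such parent its *guide*.

Guide edges split the PT False nodes into trees, which we call *components*. The top of each component is minimal false. Components can split but never merge. Let $|v|$ be the depth of $v$ in its component.

Choose $c>1$ and a non-decreasing function $\mathbf w\ge\mathbf a$ with $\mathbf w(0)=1$. Put
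$$\varphi(v)=\mathbf w(\deg v)\,c^{|v|},\qquad \Phi(T)=\sum_{v\in T}\varphi(v),\qquad \Phi_t=\sum_T\Phi(T).$$
Let $\Delta_T$ be the one-step change in the total potential of the nodes of $T$, counting the new node if its guide is in $T$. Marked nodes have potential zero. Write $\Delta_T^+$ and $\Delta_T^-$ for the positive and negative parts.

**Lemma 6.** *Suppose the rule marks a new CF node whenever $J\ne\emptyset$. Suppose there are $\delta\in(0,1)$ and $C,Z_*\ge1$ such that, in each state of the process with $Z_t\ge Z_*$:*

1. *every component satisfies $\mathbf E\Delta_T^+\le(1-\delta)\mathbf E\Delta_T^-$ and $\mathbf E\Delta_T^-\ge\delta m\Phi(T)/Z_t$;*
2. *always $\Delta_T\le C\Phi(T)$, and at most $C$ components change.*

*Let $\theta=2(1-p)/\delta^2$. If $(1+b)\theta\le1/2$, then almost surely all errors are eliminated and the yield is at least $(1-\epsilon)(1-2\theta)$.*

*Proof.* Whenever $Z_t<Z_*$, the next node is True with probability at least $(1-\epsilon)Z_*^{-m}$. Since $Z_t$ is at least the number of True nodes, $Z_t<Z_*$ holds only finitely often, almost surely. Fix $t_0$ and stop at the first $t\ge t_0$ with $Z_t<Z_*$. It suffices to prove the conclusions on the event that we never stop.

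*Elimination.* By condition 1, $\mathbf E\Delta_T\le-\delta^2m\Phi(T)/Z_t$. So, once an origin has been born, the total potential $\Phi'_t$ of its components is a nonnegative supermartingale, and $\sum_t\Phi'_t/Z_t<\infty$ almost surely. A nonzero potential is at least one, and $\sum_t1/Z_t=\infty$. Hence $\Phi'_t$ reaches zero, where it stays.

The descendants of a given error have origins no younger than that error. There are finitely many such origins, so the error is eliminated.

*Fluctuations.* Choose $\eta\in(0,1]$ with $(1+\eta)(1+C)^\eta(1-\delta)\le1-\delta/2$, and let $\Psi_t=\sum_T\Phi(T)^{1+\eta}$. The pieces of $T$ contribute at most
$$(\Phi(T)+\Delta_T)^{1+\eta}\le\Phi(T)^{1+\eta}+\Phi(T)^\eta\big((1+\eta)(1+C)^\eta\Delta_T^+-\Delta_T^-\big)$$
to $\Psi_{t+1}$. A new origin contributes at most one. Thus, conditionally on the state,
$$\mathbf E(\Psi_{t+1}-\Psi_t)\le1-\frac\delta4\sum_T\Phi(T)^\eta\,\mathbf E|\Delta_T|.$$
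By condition 2, $|\Phi_{t+1}-\Phi_t|^{1+\eta}=O\big(1+\sum_T\Phi(T)^\eta|\Delta_T|\big)$. Summing over time and using $\Psi_t\ge0$ gives, for the stopped process,
$$\sum_{t_0\le j<t}\mathbf E|\Phi_{j+1}-\Phi_j|^{1+\eta}=O(t).$$
Summing over dyadic blocks verifies the hypothesis of the strong law. The martingale part of $\Phi_t$ is therefore $o(t)$.

*Yield.* Let $f_t=m\Phi_t/Z_t$, so that $y_t\ge(1-\epsilon)(1-f_t)$. A step creates a new PT origin with probability at most $1-p$. Hence, uniformly in $t_0\le t'\le t$,
$$\Phi_t-\Phi_{t'}\le\delta^2\sum_{j=t'}^{t-1}\Big(\frac\theta2-f_j\Big)+o(t). \tag{2}$$
So the time average of $f_j$ is at most $\theta/2+o(1)$. It follows that the number of True nodes, and hence $Z_t$, is $\Omega(t)$. It also follows that $f_j\le\theta$ infinitely often.

For large $t$, let $t'\le t$ be the last time with $f_{t'}\le\theta$. By (2), $\Phi_t\le\Phi_{t'}+o(t)$. At time $t'$, the True nodes have total weight at least $Z_{t'}-\Phi_{t'}$. Marking all the False nodes then present would lower this by at most $bm\Phi_{t'}$. Therefore
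$$Z_t\ge Z_{t'}-(1+bm)\Phi_{t'}\ge Z_{t'}/2.$$
We conclude that $f_t\le2\theta+o(1)$. ∎

Both rules below mark the new node whenever they mark anything. In such a step, no degree or depth increases. In every other step, none decreases. We may therefore bound gains and losses separately. Terms $o(1)$ refer to $Z_t\to\infty$ with the parameters fixed.

### 3.2 Breadth-first checks

*Proof of Theorem 2.* Take $c=\sqrt b$, $\mathbf w(0)=1$, and $\mathbf w(d)=\frac b2\mathbf a(d)$ for $d\ge1$. Condition 2 of Lemma 6 holds because the depth of a check and the increments of $\mathbf w$ are bounded.

For each slot pointing to $v$, charge $v$ with the increase in its own potential, and with $c^{|v|+1}$ for the new node.

If $d=\deg v\ge1$, this charge has intensity at most
$$\mathbf a(d)\big(b^2/2+\sqrt b\big)c^{|v|}=(b+2/\sqrt b)\varphi(v).$$
If $d=0$, the first slot costs at most $(\frac b2\mathbf a(1)+\sqrt b)c^{|v|}\le b\,\mathbf a(1)\varphi(v)$, and repeated hits have intensity $o(1)$. In both cases the intensity is at most $(\mathbf a(1)(b+2/\sqrt b)+o(1))\varphi(v)$. The charge is paid only if the new node remains PT.

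*Case $|v|\ge k$.* Given its parents, the new node remains PT with probability at most $1-\epsilon p$.

Let $u_0,\dots,u_{k-1}$ be the first nodes on the path from the top of the component to $v$. Each has weight at least $\mathbf a(1)$. An open slot pointing to $u_j$ causes $u_0,\dots,u_j$ to be marked. This removes at least a fraction $1-c^{-j-1}$ of $\varphi(v)$.

Designate a portion of size $\mathbf a(1)$ in the weight of each $u_j$. Consider the event that exactly one slot falls in a designated portion, that this slot is open, and that it points to $u_j$. These events are disjoint, and each has intensity $p\,\mathbf a(1)-o(1)$. Also $\sum_jc^{-j-1}\le2/\sqrt b$. In units of $\mathbf a(1)\varphi(v)$, the intensities therefore satisfy
$$\text{gain}\le(1-\epsilon p)(b+2/\sqrt b)+o(1),\qquad \text{loss}\ge p(k-2/\sqrt b)-o(1).$$
At $p=1$ there is a strict gap, because $k-2/\sqrt b\ge(1-\epsilon)b+2/\sqrt b$.

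*Case $|v|<k$.* An open slot pointing to $v$ causes both $v$ and the new node to be marked. In units of $\varphi(v)$,
$$\text{gain}\le(1-p)(1+b)^2+o(1),\qquad\text{loss}\ge p-o(1).$$

Summing over $v\in T$ gives condition 1 for all $p$ near one. Both $\delta$ and the range of $p$ depend only on $b$ and $\epsilon$. Increasing $p_0$ makes $\theta$ as small as needed, and Lemma 6 applies. ∎

### 3.3 Two-way checks

*Proof of Theorem 4.* Let $s=\lceil2b\rceil+5$. For a PT node $u$, consider the nodes reachable from $u$ by downward paths of PT nodes, including $u$ itself. Let $S(u)$ consist of the $s$ oldest of them, or all of them if there are fewer. Put $R(v)=\{u:v\in S(u)\}$.

The rule marks the new node if it is CF. For each open slot, with parent $v$, it performs an *audit* with probability $\min\{1,s/\mathbf a(\deg v)\}$. An audit computes $R(v)$ and queries every slot of every node in it. It marks the minimal false nodes of $R(v)$ and the explored paths from the new node to them.

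*Cost.* We compute $S(u)$ by starting from $u$ and repeatedly adding the oldest unlisted PT child of a listed node. This takes $O(s^2)$ queries.

Suppose $v\in S(u)$ and $u'$ lies on a PT path from $u$ to $v$. Every node reachable from $u'$ is reachable from $u$, so $v\in S(u')$. Thus $R(v)$ can be found by searching upward from $v$ and testing the parents of each node found. An audit costs $O(ms^2|R(v)|)$.

Since every PT node has weight at least one,
$$\sum_v|R(v)|=\sum_u|S(u)|\le sZ_t.$$
The expected number of audits at $v$ is at most $ms/Z_t$. The cost is therefore $O(m^2s^4)$.

*Elimination and yield.* Take $c=2$ and $\mathbf w=\mathbf a$. Marked nodes lie within distance $s$ of the new node, so condition 2 of Lemma 6 holds. For a component $T$ with top $u$, charging as above bounds the intensity of gains by $(b+2)\Phi(T)$. Marking $u$ removes at least $\Phi(T)/2$. There are two cases.

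- If $\sum_{v\in S(u)}\min\{\mathbf a(\deg v),s\}\ge s$, then $u$ is marked with intensity at least $ps-o(1)$. Losses have intensity at least $(p(b+5/2)-o(1))\Phi(T)$.
- Otherwise $|S(u)|<s$, so $T\subseteq S(u)$, and all weights in $T$ are below $s$. Every open slot pointing into $T$ then causes $u$ and the new node to be marked. Gains have intensity at most $(1-p)(b+2)\Phi(T)$, and losses at least $(p/2-o(1))\Phi(T)$.

When $1-p\le1/(10(b+2))$, condition 1 holds with $\delta=1/(4b+9)$. Lemma 6 now gives the theorem for sufficiently small $c_0$. ∎

## 4 Proof of error survival

Fix $p,\gamma,b,L$ as in Theorem 1, and define
$$\lambda=\gamma b-L,\qquad \alpha=1-\frac{\lambda}{2\gamma b},\qquad\kappa=\frac{\lambda}{16(b+3)},\qquad Q=\frac{2(L+4)}{(1-p)\gamma},$$
$$N=\Big\lceil(48Q^{L+3})^{1/(1-\alpha)}\Big\rceil,\qquad H=4N,\qquad\zeta=\kappa N^{-1/\kappa},\qquad K=\frac{48N}{\zeta}.$$
The attachment function is
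$$\mathbf a(d)=1+b\min\{(d-1)^+,H\}.$$
Fix $m$ as in the theorem and a backward rule of cost at most $B=m^{L+2}/K$. Put $h=\lceil12B/\zeta\rceil$. Asymptotic notation now refers to $t\to\infty$, with all these quantities fixed.

### 4.1 A positive yield makes the graph locally tree-like

Let $A(v)$ consist of $v$ and its ancestors within distance $h$, whatever their labels. Call $v$ *tree-like* if all sequences of at most $h$ slots can be followed from $v$ and end at distinct nodes. Call time $t$ *calm* if:

- $y_t\ge\gamma$ and $Z_t\ge\gamma t/2$;
- each node lies in $A(v)$ for at most $\sqrt t$ nodes $v$;
- at most $\sqrt t$ nodes are not tree-like.

**Lemma 7.** *On the event that the yield exceeds $\gamma$, almost surely all large times are calm.*

*Proof.* The first condition follows from conditional Borel–Cantelli, since True nodes keep weight at least one. While that condition holds, a slot chooses any given node with probability $O(1/t)$, because $\mathbf a$ is bounded.

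Fix $t_0$ and stop when the first condition fails after $t_0$. By a Chernoff bound and a union bound, almost surely every node has at most $\log^2t$ children at all large $t$ before stopping. Taking the union over $t_0$, we see that on the event of the lemma each node lies in only $\operatorname{polylog}t$ sets $A(v)$.

Call a node *defective* if it is the initial node, or if two of its slots point to nodes $u,u'$ with $A(u)\cap A(u')\ne\emptyset$. The sets $A(u)$ have bounded size. So the next node is defective with conditional probability at most $(\operatorname{polylog}t)/t$, and there are only $\operatorname{polylog}t$ defective nodes at time $t$.

If $v$ is not tree-like, then $A(v)$ contains a defective node. This is either the initial node or the node where two slot sequences with a common endpoint diverge. Hence only $\operatorname{polylog}t$ nodes fail to be tree-like. ∎

### 4.2 Hideouts

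A birth is *good at $v$* if the new node is CT, one slot points to $v$, and the other slots point to True nodes. It is *silent* if, in addition, the slot pointing to $v$ is not open. A silent birth causes no marking.

A *hideout* is a structure that we track without affecting the process. It starts from a *seed* $v_0$, which is a childless PT False node. Its *members* are the node $v_1$ defined below and all descendants of $v_1$. A step *touches* the hideout if it hits a member, or if it hits $v_0$ before $v_1$ exists.

A hideout carries a number $V$ and has three phases.

1. **Building.** The first $L+3$ touching steps must be silent births. In order, they create $v_i$ at $v_{i-1}$ for $i=1,\dots,L+1$, and then two children of the *hub* $v_{L+1}$. After $j$ of these steps, $V=2Q^j$. Any other touch makes us abandon the hideout.
2. **Growth.** Start a counter at $d=1$. Each good birth at the hub multiplies $V$ by $1+\alpha/d$ and then increases $d$ by one. The phase ends at $d=H$. Call the resulting value $V_*$.
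3. **Harvest.** Let $\ell$ count the good children of the hub that were born in this phase and are still childless. Put $V=V_*(1+\ell/N)$. When $\ell=N$, the hideout is *completed*, and those $N$ children become seeds of new hideouts.

In the last two phases, we abandon the hideout if any of $v_1,\dots,v_L$ is hit. A hideout is *active* until it is abandoned or completed. We have
$$V_*\le2Q^{L+3}e^{\alpha(1+\ln H)}\le24Q^{L+3}N^\alpha\le N/2,$$
so $V\le N$ throughout.

In a touching step, fix a slot that touches the hideout. Call the parents in the other $m-1$ slots *outside parents*. We also abandon the hideout after any of the following *accidents*.

- **(A1)** An outside parent is a seed or member of an active hideout, including this one.
- **(A2)** A True outside parent is not tree-like, or two of the sets $A(u)$ intersect. Here $u$ ranges over the outside parents of this and all earlier touching steps of this hideout, counted with multiplicity.
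- **(A3)** The new node is a child of the hub, and more than $m/2$ of its outside parents are False.

By (A1) and induction, the members of an active hideout form a tree, and no seed or member of one active hideout is a member of another.

### 4.3 What a check can learn

For a child of the hub, call a slot *clean* if it points to the hub or to a True node. By (A3), there are at least $m/2$ clean slots. The *secret* of a hideout consists of:

- the order of the parent lists of those of $v_1,\dots,v_{L+1}$ that exist;
- for each child of the hub, the arrangement of its parents within its clean slots.

Consider a step in the last two phases that hits the hub or one of its descendants, and avoids (A1)–(A3). Let $z$ be the unique child of the hub that equals the new node or is an ancestor of it.

Define a *dry run* as follows. Redirect the slot of $v_1$ that points to $v_0$, so that it points to a fresh CT node whose ancestors form a complete $m$-ary tree of fresh CT nodes of height $h$. Run the rule on this state, with the same $J$ and the same coins. Stop it if it attempts more than $h$ queries.

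A *guess* is a query of the dry run that reaches distance $L+2$ from $z$ through a clean slot. It is *correct* if the same slot sequence leads from $z$ to $v_0$ in the real state. We add two more accidents.

- **(A4)** The dry run attempts more than $h$ queries.
- **(A5)** Some guess is correct.

Let $\mathcal H_t$ record the history up to time $t$, including the status of the hideouts. It omits the secrets of active hideouts, and it omits $J$ and the coins in successful building steps. A secret is revealed when its hideout stops being active. From now on, intensities are conditional on $\mathcal H_t$.

**Lemma 8.** *The queries, answers and marks of a dry run do not depend on the secret. If (A4) and (A5) do not occur, the real check agrees with the dry run, and it marks none of $v_1,\dots,v_{L+1}$ and no good child of the hub.*

*Moreover, given $\mathcal H_t$, the secrets of active hideouts are independent. Each is uniform among the secrets for which all guesses made so far are wrong.*

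*Proof.* By (A2), the nodes that the dry run can reach through clean slots of $z$ form disjoint complete $m$-ary trees of CT nodes. It cannot reach them in any other way. Changing the secret only permutes isomorphic subtrees, and nodes are named in order of discovery, so the run is unchanged. No node in these trees can be marked, and $z$ cannot be marked if it is good. Other children of the hub are not seen. The real check receives the same answers until it queries the redirected slot, and such a query is a correct guess.

We prove the last assertion by induction on $t$. All weights are $\mathcal H_t$-measurable. So the new node's label and multiset of parents are independent of the secrets, and given that multiset, its parent order is uniform. These data determine (A1)–(A3). There are four kinds of step.

- A step that touches no hideout reads no secret.
- If a hideout is abandoned before its dry run, we reveal its secret first. By independence, this does not affect the others.
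- In a successful building step, the new parent order remains uniform after conditioning on silence. This is because every slot is unopened with the same probability $1-p$.
- In any other step, reveal $J$, the coins, and the non-secret part of the new parent order. Any new part of the secret is uniform and independent of the old part. The dry run and its guesses are now determined. If the hideout continues, the only further information about its secret is that those guesses were wrong. ∎

Let $r$ be the proportion of all possible secrets for which every guess so far is wrong. Let $n$ be one plus the number of members born after the building phase. The *score* of the hideout is
$$\sigma=V\,r\,n^{-\kappa}.$$
A new hideout has score $2$. We abandon a hideout if its score falls to $1$ or below. Every active hideout therefore satisfies
$$r>1/N,\qquad n<N^{1/\kappa}. \tag{3}$$
Finally, at time $t$ we *prune*: we abandon hideouts of lowest score until at most $\sqrt t$ remain.

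**Lemma 9.** *Let $t$ be calm and sufficiently large. In a hideout past its building phase, let $v$ be the hub or a PT descendant of it. Put $\xi=0$ if an accident occurs in the next step. Otherwise put $\xi=r'/r$, where $r'$ is the new value of $r$. Then $\mathbf E_v(1-\xi)\le\zeta$.*

*Proof.* By (3) and pruning, there are $O(\sqrt t)$ seeds and members of active hideouts. Calmness and bounded weights then give (A1) and (A2) probability $o(1)$, which is eventually at most $\zeta/4$.

Since $y_t\ge\gamma$, False nodes hold at most a fraction $\ln(1/\gamma)/m\le1/16$ of the weight. So (A3) has probability at most
$$2^m16^{-m/2}=2^{-m}\le1/K\le\zeta/4.$$

Let $Y$ be the number of queries attempted by the dry run, with $Y=0$ if one of (A1)–(A3) occurs. We claim that
$$\mathbf E_vY\le3B. \tag{4}$$
By Lemma 8, we may fix any value of the secret. Take the redirected state, and add $\lceil Z_t/m\rceil$ childless copies of $v$, each with the label and parent list of $v$. The total weight $Z'$ of this state is at most $(1+1/m)Z_t+O(1)$. No original node other than $v_0$ has lost weight.

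In this state, consider steps in which one slot points to a copy and the others form a tuple that avoids (A1)–(A3). The rule sees exactly what it would see in the corresponding dry run. Summing over the $m$ positions of that slot gives
$$B\ge(Z_t/Z')^m\,\mathbf E_vY.$$
For large $t$ we have $(Z'/Z_t)^m\le3$, which proves (4). By Markov's inequality, (A4) has probability at most $3B/h\le\zeta/4$.

A fixed guess is correct for at most a fraction $2/m^{L+2}$ of all secrets. Given the guesses, let $r'$ be the proportion of secrets that avoid both them and the earlier guesses. Then $r-r'\le2Y/m^{L+2}$. By Lemma 8, all the new guesses are wrong with probability $r'/r$. So, outside (A1)–(A4), the conditional mean of $1-\xi$ is
$$1-(r'/r)^2\le\frac{2(r-r')}r\le\frac{4NY}{m^{L+2}}.$$
By (4), this contributes at most $12N/K=\zeta/4$. Adding the four contributions proves the lemma. ∎

### 4.4 The score has positive drift

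Let $\sigma'$ be the score after the next step. Set it to zero if the hideout is abandoned because of an accident or a forbidden touch. For now, ignore completion, pruning and abandonment for a low score.

**Lemma 10.** *At all sufficiently large calm times, $\sigma'/\sigma-1$ has intensity at least $\min\{1,\lambda/4\}$ for every active hideout.*

*Proof.* During building, at most $L+3$ nodes can be touched, and each has weight one. The required silent birth occurs without accident with intensity at least $(1-p)\gamma-o(1)\ge(1-p)\gamma/2$. The intensity of $\sigma'/\sigma-1$ is thus at least
$$Q(1-p)\gamma/2-(L+3)=1.$$

In the later phases, let $V'$ be the updated value of $V$, disregarding accidents, if exactly one slot hits a member. Otherwise let $V'=V$. In all cases $V'/V\le2$. Good births at the hub have intensity at least $\gamma$ times its weight. By Lemma 8, its good children remain PT while the hideout is active.

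During growth, the hub therefore has weight at least $bd$. So $V'/V-1$ has intensity at least $\gamma bd\cdot\alpha/d=\alpha\gamma b$.

During harvest, the hub has weight at least $bH$, and each of the $\ell<N$ counted children has weight one. The intensity of $V'/V-1$ is at least
$$\frac{\gamma bH-\ell}{N+\ell}\ge2\gamma b-1\ge\alpha\gamma b.$$

It remains to bound the shortfall $V'/V-\sigma'/\sigma$. Hits on $v_1,\dots,v_L$ contribute intensity at most $L$, since these nodes have degree one and $V'=V$ in such a step.

The hub and its descendants have total weight $b+3$ when building ends. Each later member adds at most $b+1$, so their total weight is at most $(b+3)n$. When one of them is hit,
$$\frac{\sigma'}\sigma=\frac{V'}V\,\xi\,(1+1/n)^{-\kappa}\ge\frac{V'}V\Big(1-(1-\xi)-\frac\kappa n\Big).$$
By (3), $\zeta\le\kappa/n$. So (1) and Lemma 9 bound the intensity of this part of the shortfall by
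$$2(b+3)n\,(\zeta+\kappa/n)\le4\kappa(b+3)=\lambda/4.$$
The total intensity is at least $\alpha\gamma b-L-\lambda/4=\lambda/4$. ∎

*Proof of Theorem 1.* Let $G_T$ be the event that all times from $T$ on are calm. Fix an integer $R$, and take $T\ge R^2$ large.

At a calm time, the next node is CF, has only True parents, and opens no slot with probability at least $\epsilon\gamma(1-p)^m$. So on $G_T$ there is almost surely a first time $\tau\ge T$ at which the last $R$ nodes are childless and labelled CF. Start a hideout at each of them. Define
$$U_t=\sum_{\text{active hideouts}}(\sigma-1),\qquad\text{so that }U_\tau=R.$$

Abandonment for an accident, a forbidden touch or a low score replaces $\sigma'-1\le0$ by $0$. Completion replaces $\sigma'-1\le N-1$ by $N$. Neither operation lowers the sum. Let $k_t$ be the number of active hideouts. By Lemma 10, the increase of $U_t$ before pruning has intensity at least $\min\{1,\lambda/4\}k_t$ at calm times.

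Touching steps have intensity $O(k_t)$. Other steps leave $U_t$ unchanged, and each touching step changes it by $O(1)$. Pruning occurs only after a completion, and removes at most $N$ hideouts. If $U_t\le t^{1/4}$, each pruned hideout has $\sigma-1=O(t^{-1/4})$, because the lowest scores are removed.

Thus, at large calm times with $U_t\le t^{1/4}$, the increment of $U_t$ is bounded and has intensity $\Omega(k_t)$, while its square has intensity $O(k_t)$. By Taylor's theorem, there is $\mu>0$, independent of $R$ and $T$, such that $e^{-\mu U_t}$ does not increase in conditional expectation at such times. Including the case $U_t>t^{1/4}$, we get at every large calm time
$$\mathbf E\big(e^{-\mu U_{t+1}}\mid\mathcal H_t\big)\le e^{-\mu U_t}+O\big(e^{-\mu t^{1/4}}\big).$$
Stop at the first time after $\tau$ that is not calm or has $U_t=0$. Optional stopping gives
$$\mathbf P(G_T\text{ holds and }U_t\text{ reaches }0)\le e^{-\mu R}+O\Big(\sum_{t\ge T}e^{-\mu t^{1/4}}\Big).$$

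Every active hideout contains a PT node that is one of the $R$ initial errors or a descendant of one. Once an error and all its descendants are PF, it gains no new descendants. So if $U_t$ never reaches zero, one of these $R$ errors survives.

The events $G_T$ increase with $T$. Let $T\to\infty$ and then $R\to\infty$. By Lemma 7, the event that the yield exceeds $\gamma$ and all errors are eliminated has probability zero. ∎

*Proof of Corollary 5.* Take $L=\lfloor\gamma b/2\rfloor$. Then $1-\alpha\ge1/4$, $\kappa\ge\gamma/80$, $L+3\le2b$ and $Q\le5b/((1-p)\gamma)$. Hence $K\le(b/(1-p))^{C_1b}$ for some $C_1=C_1(\gamma)$.

For $C$ large enough in terms of $\gamma$, the assumption $m\ge(b/(1-p))^C$ implies both the hypothesis on $m$ in Theorem 1 and $K\le m^{\gamma b/4}$. Therefore $m^{L+2}/K\ge m^{\gamma b/4}$. ∎
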